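# Maximum Likelihood Is Minimax Optimal for Label Shift Estimation from Calibrated Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

Maximum Likelihood Label Shift (MLLS) estimates a target label marginal from a calibrated predictor and $m$ unlabeled target points. Garg, Wu, Balakrishnan and Lipton bounded its error and cast confusion matrices as a coarse form of calibration. We determine how far any estimator with the same inputs can improve on it. For $k$ balanced source classes and a normalized confusion matrix with least eigenvalue at least $\gamma$, the minimax squared error is $\Theta(k/(\gamma m))$. MLLS attains this rate, with no logarithmic gap. For fixed $\gamma$, a known confusion matrix gives $O(1/m)$. So even the exact Bayes posterior of a 99% accurate classifier is worth a factor of $k$ less without its confusion matrix. We also show that order $k\sqrt m$ source points are necessary and sufficient to remove this factor. The lower bound embeds a recursive secret sharing scheme in the likelihood.

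## 1 Introduction

Classifiers are often deployed without their training data, on populations whose class proportions have changed. Under *label shift*, the class-conditional distributions stay fixed, and the task is to recover the new proportions from unlabeled inputs.

Two estimators are standard. Black Box Shift Estimation (BBSE) [10] inverts a confusion matrix. MLLS [13, 1] maximizes a likelihood built from predicted probabilities. Garg et al. [5] showed that both match distributions in a latent space, that a confusion matrix defines a calibrated predictor, and that MLLS with a calibrated predictor has error $O_p(m^{-1/2})$.

The two methods nevertheless receive different information. A confusion matrix records a *joint* law of prediction and label. A calibrated predictor records the *conditional* law of the label, and says little about how often each prediction occurs on the source. This paper measures what the missing marginal is worth.

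First, we prove that for well-conditioned predictors it is worth a factor of $k$ in squared error, whatever estimator is used. Without the marginal, the label proportions are a nonsmooth functional of the target distribution, and MLLS is its plug-in estimator. Plug-in estimators of such functionals can often be improved by a logarithmic factor [2, 17]. Here they cannot. Second, we find how much source data makes up the loss. It suffices to append order $k\sqrt m$ unlabeled source points to the target sample, run MLLS, and subtract their known contribution. A smaller order does not suffice, even with labels.

Our contributions are: (i) a lower bound for all estimators that matches MLLS up to an absolute constant; (ii) a factor $k$ separation between knowing the Bayes posterior and also knowing its confusion matrix; and (iii) the order of the source sample size that closes this gap.

## 2 Problem Setup

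There are $k\ge2$ classes with class-conditional laws $P_y$. The source label marginal is uniform, as in the experiments of [5]. The target label marginal is $q\in\Delta^{k-1}$, so target inputs have law $Q=\sum_yq_yP_y$ and the importance weights are $w=kq$. Norms are Euclidean unless marked otherwise.

A predictor $f:\mathcal X\to\Delta^{k-1}$ is *calibrated* if $\mathrm P_s(y=j\mid f(x))=f_j(x)$ for all $j$. Write $z=f(x)$, and let $\nu$ be $k$ times the source law of $z$. Under calibration, $z$ has density $z_y$ with respect to $\nu$ in class $y$, and density $z^\top q$ on the target. The normalized soft confusion matrix is

$$\Gamma=k\,\mathbb E_s[ff^\top]=\int zz^\top d\nu .$$

It is symmetric, its rows sum to one, and $\Gamma_{yy}=\mathbb E[f_y\mid y]$.

**Definition 1.** $\mathcal P(k,\gamma)$ is the set of problems $(\mathcal X,f,(P_y),q)$ in which $f$ is calibrated and $\lambda_{\min}(\Gamma)\ge\gamma$.

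**Definition 2 (Minimax error).** An estimator receives the function $f$, $m$ target inputs and $n$ labeled source pairs, all drawn independently. $R(k,\gamma,m,n)$ is the infimum of those $r$ for which some estimator has $\|\hat q-q\|^2\le r$ with probability at least $3/4$ throughout $\mathcal P(k,\gamma)$.

MLLS maximizes $\sum_i\log z_i^\top\hat q$ over the simplex, with ties broken by a rule symmetric in the sample. It uses $n=0$. If $\Gamma$ were also known, soft BBSE would return $\hat q=\Gamma^{-1}\frac1m\sum_iz_i$. Since $\mathbb E_tz=\Gamma q$ and $\|z\|\le1$, this gives

$$\mathbb E\|\hat q-q\|^2\le \frac1{\gamma^2m}.\tag{1}$$

## 3 Prior Work

For a calibrated predictor, Garg et al. [5] bound $\|\hat w-w\|$ by $\sigma_f^{-1}O_p(m^{-1/2})$, where $\sigma_f=\lambda_{\min}(\mathbb E_t[ff^\top])$. Their Condition 1 requires $f^\top w\ge\tau>0$ on the target support, and the dependence on $k$ is left implicit. Lecestre [8] removes this condition and bounds the squared $\ell_1$ error by a problem-dependent multiple of $k\log(m/k)/m$. Dussap et al. [3] and Tian et al. [16] analyze moment matching with source data. Vaz et al. [19] give a parametric lower bound for two classes. To our knowledge, no earlier lower bound separates knowing the posterior from knowing the confusion matrix.

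We borrow several tools. Lemma 1 extends Tasche's exact fit property [15] to the boundary of the simplex. Testing between two mixtures is standard for nonsmooth functionals [9, 2]. Our tree process uses polynomial secret sharing [14], which Mossel and Peres [12] applied to broadcasting on trees. Its loss of information under leaf noise is the phenomenon studied by Janson and Mossel [6]. Writing a tree optimization as a linear program is classical [11]. Pooling samples with known density ratios goes back at least to Vardi [18].

## 4 The Limits of Estimation with a Calibrated Predictor

This section states the lower bound and the matching guarantee for MLLS. The proofs are in Appendix A.

### 4.1 Every Target Distribution Fits

Calibration places no restriction on the target law of the predictions.

**Lemma 1 (Exact fit).** *Let $Q$ be a distribution with full support on a finite set $\mathcal X$, let $f:\mathcal X\to\Delta^{k-1}$, and let $q$ maximize $\mathbb E_Q\log f^\top q$ over the simplex. Add points $\bot_y$ with $f(\bot_y)=e_y$. Put*

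$$P'_y(x)=\frac{Q(x)f_y(x)}{f(x)^\top q}\qquad(x\in\mathcal X),$$

*and give the remaining mass of $P'_y$ to $\bot_y$. Then the $P'_y$ are probability distributions, $f$ is their Bayes posterior under uniform labels, and $Q=\sum_yq_yP'_y$.*

An estimator without source data must therefore estimate the population MLLS solution at an unknown $Q$.

**Example 1.** Index classes and inputs by $0,\dots,k-1$. Let $f(0)=e_0$ and $f(j)\propto e_j+be_0$ for $j\ge1$, where $b=0.01/k$. The solution satisfies $q_j=(Q(j)-bq_0)_+$. Thus $q_0=1-\sum_{j\ge1}q_j$ accumulates $k-1$ nonsmooth terms.

The example resembles estimation of an $\ell_1$ norm, where polynomial approximation gains a logarithm over the plug-in estimator [2]. To exclude such a gain we need interactions among the classes.

### 4.2 The Lower Bound

**Theorem 1.** *There is an absolute constant $c>0$ such that, whenever $0<\gamma\le0.99$ and $\gamma m\ge k\log k$,*

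$$R(k,\gamma,m,n)\ \ge\ \frac{c}{\gamma m}\,\min\Big\{k,\ 1+\Big(\frac{k^2m}{\gamma n^2}\Big)^{1/3}\Big\}.$$

*For $n=0$ the minimum is $k$. The bound holds already on a family of problems that share one Bayes posterior $f$, satisfy $f^\top w\ge c$ on the target support, and have $\sigma_f\ge c\gamma/k$.*

The proof hides one bit in the roots of a forest. Each node distributes its symbol among its children so that no single child carries information about it. Only the leaves affect $Q$, and they do so weakly. The statistical distance between symbols is therefore roughly squared at each level going up. Yet changing a symbol forces almost all of its children to change, so the two values of the bit lead to very different leaves. Using $O(1)$ classes per leaf, we make the population likelihood decode the bit and store it in one coordinate of $q$.

### 4.3 Optimality of MLLS

To match Theorem 1 we need an upper bound without logarithms. It follows from a leave-one-out argument in the style of [4, 7].

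**Proposition 1.** *On $\mathcal P(k,\gamma)$, MLLS satisfies $\mathbb E\|\hat q-q\|^2\le 32k/(\gamma(m+1))$.*

Markov's inequality now gives the minimax rate.

**Corollary 1.** *If $0<\gamma\le0.99$ and $\gamma m\ge k\log k$, then*

$$\frac{ck}{\gamma m}\le R(k,\gamma,m,0)\le\frac{128k}{\gamma m},$$

*and MLLS attains the upper bound.*

In terms of weights and the unnormalized eigenvalue bound $\sigma=\gamma/k$, the optimal error is $\|\hat w-w\|\asymp k/\sqrt{\sigma m}$.

Take $\gamma=0.99$, so that $\mathbb E[f_y\mid y]\ge0.99$ in every class. Comparison with (1) gives the factor $k$ separation. The hard problems satisfy Condition 1 of [5] with a constant $\tau$, and they have $\sigma_f\asymp1/k$, the largest possible order. Hence the constant in any bound of the form $\sigma_f^{-1}O_p(m^{-1/2})$ must grow at least like $\sqrt k$, for every estimator with the inputs of MLLS.

## 5 Theoretical Analysis with Source Data

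We next allow $n$ unlabeled source points. *Pooled MLLS* runs MLLS on all $m+n$ points, obtains $\hat\theta$, and returns

$$\hat q=\frac{(m+n)\hat\theta-(n/k)\mathbf 1}{m}.$$

**Theorem 2.** *There is an absolute constant $C$ such that, if $Ck\sqrt m/\gamma\le n\le m$, pooled MLLS satisfies $\|\hat q-q\|^2\le50/(\gamma^2m)$ with probability at least $3/4$ on every problem in $\mathcal P(k,\gamma)$.*

The source points move every class proportion away from zero. The likelihood is then close enough to quadratic that errors no longer accumulate as in Example 1. The proof is in Appendix B.

**Corollary 2.** *Fix $\gamma\in(0,0.99]$, and let $k\to\infty$ and $m/k^2\to\infty$. Then $R(k,\gamma,m,n)=O(1/m)$ if and only if $n=\Omega(k\sqrt m)$.*

Necessity follows from Theorem 1. For sufficiency, apply Theorem 2 to a small constant fraction $m'$ of the target sample and to $\lceil Ck\sqrt{m'}/\gamma\rceil$ of the source points.

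## 6 Conclusion

Among estimators that receive a calibrated predictor and target inputs, the worst-case error of MLLS can be improved by at most a constant factor. Removing its dependence on $k$ takes information about the source marginal, and order $k\sqrt m$ points supply it.

These are worst-case statements for balanced sources, and the constant in Theorem 1 is very small. We have not determined the exact rate for all intermediate source sizes $0<n\ll k\sqrt m$, or for $\gamma m<k\log k$.

## References

[1] A. Alexandari, A. Kundaje, A. Shrikumar. Maximum likelihood with bias-corrected calibration is hard-to-beat at label shift adaptation. *ICML*, 2020.

[2] T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, 2011.

[3] B. Dussap, G. Blanchard, B.-E. Chérief-Abdellatif. Label shift quantification with robustness guarantees via distribution feature matching. *ECML PKDD*, 2023.

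[4] J. Forster, M. Warmuth. Relative expected instantaneous loss bounds. *J. Comput. Syst. Sci.*, 2002.

[5] S. Garg, Y. Wu, S. Balakrishnan, Z. Lipton. A unified view of label shift estimation. *NeurIPS*, 2020.

[6] S. Janson, E. Mossel. Robust reconstruction on trees is determined by the second eigenvalue. *Ann. Probab.*, 2004.

[7] T. Koren, K. Levy. Fast rates for exp-concave empirical risk minimization. *NeurIPS*, 2015.

[8] A. Lecestre. Robust label shift quantification. arXiv:2502.03174, 2025.

[9] O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probab. Theory Related Fields*, 1999.

[10] Z. Lipton, Y.-X. Wang, A. Smola. Detecting and correcting for label shift with black box predictors. *ICML*, 2018.

[11] R. K. Martin, R. Rardin, B. Campbell. Polyhedral characterization of discrete dynamic programming. *Oper. Res.*, 1990.

[12] E. Mossel, Y. Peres. Information flow on trees. *Ann. Appl. Probab.*, 2003.

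[13] M. Saerens, P. Latinne, C. Decaestecker. Adjusting the outputs of a classifier to new a priori probabilities. *Neural Comput.*, 2002.

[14] A. Shamir. How to share a secret. *Commun. ACM*, 1979.

[15] D. Tasche. Exact fit of simple finite mixture models. arXiv:1406.6038, 2014.

[16] Q. Tian, X. Zhang, J. Zhao. ELSA: Efficient label shift adaptation through the lens of semiparametric models. *ICML*, 2023.

[17] G. Valiant, P. Valiant. The power of linear estimators. *FOCS*, 2011.

[18] Y. Vardi. Empirical distributions in selection bias models. *Ann. Statist.*, 1985.

[19] A. Vaz, R. Izbicki, R. Stern. Quantification under prior probability shift: the ratio estimator and its extensions. *JMLR*, 2019.

## A Proofs from Section 4

Write $|\mu|$ for the total mass of a measure, and put $g(u)=u-\log(1+u)\ge0$ for $u>-1$. We have $g(u)\le u^2$ for $|u|\le1/2$. Since $\sup_u\{\beta u-g(u)\}=g(-\beta)$ for $\beta<1$,

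$$\beta|u|\le g(u)+\beta^2\qquad(0\le\beta\le1/2).\tag{2}$$

### A.1 Proof of Lemma 1

The first-order conditions on the simplex give $\mathbb E_Q[f_y/f^\top q]\le1$, with equality when $q_y>0$. So each $P'_y$ is a distribution, and $\bot_y$ receives no target mass. On $\mathcal X$ we have $\sum_yq_yP'_y=Q$. At every point, the vector $(P'_y(x))_y$ is proportional to $f(x)$. ∎

### A.2 Proof of Theorem 1

Steps 1 and 2 construct the problems. Steps 3 and 4 separate their values of $q$, and Step 5 checks the assumptions. Steps 6 and 7 show that the data cannot distinguish them.

Put $p=\gamma/0.99\le1$. Let $d\le k/100$ be an integer exceeding a sufficiently large absolute constant, and put

$$a=2^{-18}\sqrt{d/(pm)}\le(\log d)^{-1/2}.$$

All constants in $O(\cdot)$ are absolute.

**Step 1: The forest.** For $\ell\ge0$, let $b_\ell$ be the least power of two that is at least $16(\ell+1)^2$, and let $\mathbb F_\ell$ be the field with $b_\ell$ elements. Then

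$$b_0=16,\qquad b_\ell\le b_{\ell+1}\le4b_\ell,\qquad \sum_\ell 2/b_\ell\le1/4.$$

A tree has its leaves at level $0$ and its root at level $h=\lceil\log_2\log_2d\rceil$. The children of a node at level $\ell\ge1$ are indexed by $\mathbb F_{\ell-1}$. One tree has at most $(32h^2)^h=d^{o(1)}$ leaves, so we can take a forest with $L\in[d/2,d]$ leaves. It has $L_\ell\le16^{-\ell}L$ nodes at level $\ell$. Note that $ab_h^6\to0$ as $d\to\infty$.

For each $\ell\ge1$, fix an injection $s\mapsto(s',s'')$ from $\mathbb F_\ell$ into $\mathbb F_{\ell-1}^2$. A *configuration* at level $\ell$ is a pair $(s,\rho)\in\mathbb F_\ell\times\mathbb F_{\ell-1}$. Its *symbol* is $s$, and it assigns to child $j$ the symbol $\rho+s'j+s''j^2$. Two properties follow.

- **(P1)** If $\rho$ is uniform, each child's symbol is uniform, whatever $s$ is.
- **(P2)** Configurations with different symbols agree on at most two children.

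Under hypothesis $\mathsf H_i$, for $i\in\{0,1\}$, every root has symbol $i$. Going down, each internal node draws an independent uniform $\rho$ and assigns symbols to its children. Write $s_v$ for the resulting symbol of node $v$.

**Step 2: The classes and the target.** There is a background class $0$, a distinguished class $B$, and one class for each internal node and each configuration at its level. At roots we keep only configurations with symbol $0$. The number of classes is at most $2+\sum_{\ell\ge1}L_{\ell-1}b_\ell\le100d$.

There are three kinds of inputs:

- *leaf points* $(v,s)$, for each leaf $v$ and $s\in\mathbb F_0$;
- *check points* $(v,*)$ for each internal node, and $(v,s)$, $s\in\mathbb F_\ell$, for each node at a level $1\le\ell<h$;
- a *signature point* $o_y$ for each class $y$.

Put $\omega_\ell=1/(L_\ell b_\ell^4)$ and $\kappa_\ell=\kappa b_\ell^{-6}$. The constant $\kappa\in(0,1]$ is fixed in Step 4, and until then implied constants do not depend on it. Define measures $G_y$ as follows.

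- Let $y$ be a configuration with symbol $s$ at a node $v$ of level $\ell$. Then $G_y$ puts $\omega_\ell$ on $(v,*)$ and, unless $v$ is a root, on $(v,s)$. Suppose it assigns symbol $\tilde s$ to a child $v'$. If $v'$ is a leaf, $G_y$ puts $1/L$ on $(v',\tilde s)$. Otherwise it puts $\omega_{\ell-1}$ on each $(v',\bar s)$ with $\bar s\in\mathbb F_{\ell-1}\setminus\{\tilde s\}$.
- $G_B$ puts $\omega_\ell$ on each check point of level $\ell$, and $1/(2L)$ on each leaf point.
- $G_0$ puts $\kappa_\ell\omega_\ell$ on each check point of level $\ell$, $1/L$ on each leaf point, and $|G_y|$ on $o_y$ for each $y\ne0$.

With $K=1000$, set

$$A_y=G_y+K|G_y|\delta_{o_y},\qquad P_y=A_y/|A_y|,\qquad \nu_0=\sum_yP_y,\qquad f_y=P_y/\nu_0 .$$

Each leaf point is charged by $O(1)$ classes. Level $\ell$ has at most $2b_\ell L_\ell$ check points, each charged by $O(b_\ell^2)$ classes, so together they carry mass $O(1/b_\ell)$. Hence $\sum_y|A_y|=O(1)$. Also $|A_0|,|A_B|\ge1$.

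Let $T=c_1a$, where $c_1\le1$ is also fixed in Step 4, and put $N_0=A_0+TA_B$. Let $N$ agree with $N_0$ except that

$$N(v,s_v)=(1+a)N_0(v,s_v)\ \text{ for every leaf }v,\qquad N(o_0)=N_0(o_0)-a .$$

The mass $|N|$ is $\Theta(1)$ and does not depend on the symbols. We apply Lemma 1 to $Q=N/|N|$.

For $\theta\ge0$ write $A\theta=\sum_y\theta_yA_y$. Let $\hat\theta$ maximize

$$\Phi(\theta)=\sum_x\big[N(x)\log (A\theta)(x)-(A\theta)(x)\big],$$

and put $r=N/(A\hat\theta)$. Optimizing over the scale of $\theta$ gives $|A\hat\theta|=|N|$. So in Lemma 1 we may take

$$q_y=\hat\theta_y|A_y|/|N|,\qquad P'_y=rP_y\ \text{ away from }\bot_y.\tag{3}$$

Moreover $\sum_xr(x)P_y(x)=1$ whenever $\hat\theta_y>0$.

**Step 3: An upper bound on the likelihood.** Fix any $\theta$ with $\Phi(\theta)$ finite. Let $X_v(s)$ be the total weight of configurations at $v$ with symbol $s$, and let $X_v=\sum_sX_v(s)$. Let $Y_v(s)$ be the total weight of configurations at the parent $\mathrm{pa}(v)$ that assign $s$ to $v$. Put

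$$t=T-\theta_B,\qquad W=\frac1L\sum_{v\text{ leaf}}Y_v(s_v),\qquad u=\frac{A\theta}{N_0}-1,\qquad D=\sum_xN(x)g(u(x)).$$

Let $\Psi(\theta)=\Phi(\theta)-\Phi(e_0+Te_B)$, which equals $\sum_x(N-N_0)u-D$. The leaves contribute $a(\theta_0-1+W-t/2)$ to this sum, and $o_0$ contributes $-a(\theta_0-1)$. Therefore

$$\Psi(\theta)=a(W-t/2)-D.\tag{4}$$

Define the violations

$$e(v,*)=X_v-t,\qquad e(v,s)=X_v(s)-Y_v(s)+X_{\mathrm{pa}(v)}-t .$$

Let $V=\sum_x|e(x)|/L_{\ell(x)}$, summed over check points, where $\ell(x)$ is the level of $x$. Averaging over level 1 gives

$$W\le t+V,\qquad t\ge-V.\tag{5}$$

Under $\mathsf H_1$ there is a better bound. For a node $v$ at level $\ell$, (P2) shows that the average of $Y_{v'}(s_{v'})$ over its children is at most

$$X_v(s_v)+\frac{2}{b_{\ell-1}}X_v\le X_v(s_v)+\frac{2}{b_{\ell-1}}\big(t+|e(v,*)|\big).$$

At a root, $X_v(s_v)=0$, because no class there has symbol $1$. At any other internal node,

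$$X_v(s_v)\le Y_v(s_v)+|e(v,s_v)|+|e(\mathrm{pa}(v),*)|.$$

Average within levels and telescope. This gives $W\le\alpha t+2V$, where $\alpha=\sum_{\ell<h}2/b_\ell\le1/4$. Since $t\ge-V$,

$$W\le t/4+3V\qquad\text{under }\mathsf H_1.\tag{6}$$

We now bound $V$ in terms of $D$. At a check point of level $\ell$,

$$N(x)u(x)=\omega_\ell\big(e(x)+\kappa_\ell u(o_0)\big).$$

Thus $V\le\sum_xN\varphi|u|$, where $\varphi$ is $b_\ell^4$ at check points of level $\ell$, $\kappa$ at $o_0$, and zero elsewhere. For large $d$ we have $T\le\kappa_h$ and $6a\varphi\le1/2$. In particular $N\le2\kappa_\ell\omega_\ell$ at check points, so

$$\sum_xN\varphi^2\le\sum_\ell 4\kappa/b_\ell+\kappa^2N(o_0)=O(\kappa).$$

Apply (2) with $\beta=6a\varphi(x)$ and sum against $N$. We obtain $3aV\le D/2+C_1\kappa a^2$ for an absolute constant $C_1$. Together with (4)–(6), this gives

$$\Psi(\theta)\le at/2-D/2+C_1\kappa a^2\quad\text{under both hypotheses},\tag{7}$$

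$$\Psi(\theta)\le-at/4+C_1\kappa a^2\quad\text{under }\mathsf H_1.\tag{8}$$

**Step 4: Separation.** Under $\mathsf H_0$, every configuration drawn in Step 1 is an available class. Give these classes weight $T$, give class $0$ weight $1$, and give all others weight $0$. Then $t=W=T$ and all violations vanish. So $u=0$ at check points, and $|u|\le KT\le1/2$ elsewhere. Hence $D\le|N|K^2T^2$.

Fix $c_1$ so small that this is at most $aT/4$. By (4), $\Psi(\hat\theta)\ge aT/4$ under $\mathsf H_0$. Now fix $\kappa$ so that $C_1\kappa\le c_1/32$.

From here on, $t,u,D$ are evaluated at $\hat\theta$. Under $\mathsf H_0$, (7) gives $t\ge7T/16$. Under $\mathsf H_1$, (8) and $\Psi(\hat\theta)\ge0$ give $t\le T/8$. By (3), for an absolute $c_2>0$,

$$\min_{\mathsf H_1}q_B-\max_{\mathsf H_0}q_B\ge c_2a.\tag{9}$$

Under either hypothesis, (7), $t\le T$ and $\Psi(\hat\theta)\ge0$ give $D=O(a^2)$. Applying (2) with $\beta=a$, and then considering $o_0$ alone,

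$$\sum_xN|u|=O(a),\qquad\hat\theta_0=1+O(a).\tag{10}$$

**Step 5: The assumptions hold.** We claim that $r(o_y)\ge1-O(a)$ for every $y$. For $y=0$ this follows from (10). If $y\neq0$ and $\hat\theta_y\le T$, then $r(o_y)\ge1/(\hat\theta_0+KT)$.

Suppose instead that $y\ne0$ and $\hat\theta_y>T$. At check points charged by $G_y$,

$$r\le\frac{\kappa_\ell+T}{\kappa_\ell\hat\theta_0+\hat\theta_y}\le1+O(a).$$

At leaf points, $r\le(1+a)(1+T/2)/\hat\theta_0=1+O(a)$. The identity $\sum_xrP_y=1$ then proves the claim.

Since $P_y(o_y)=K/(K+1)$ and $f_y(o_y)\ge K/(K+1)$, we have $\Gamma_{yy}\ge0.995$ for large $d$. The rows of $\Gamma$ are nonnegative and sum to one, so Gershgorin's theorem gives $\lambda_{\min}(\Gamma)\ge0.99$.

We also have the pointwise bound

$$\nu_0\le O(d)\,A_0.\tag{11}$$

Indeed, a configuration class at level $\ell$ has $1/|A_y|\le 1/|G_y|\le L_\ell b_\ell^4=O(d)$. A leaf or signature point is charged by $O(1)$ classes, each with $A_y\le KA_0$ there. A check point of level $\ell$ is charged by $0$, $B$, and $O(b_\ell^2)$ configurations of levels $\ell$ and $\ell+1$, each with $A_y\le A_0/\kappa_\ell$ there. At such a point, $\nu_0/A_0=O(L_\ell b_\ell^{12})=O(d)$.

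By (10) and (11), $f^\top q=A\hat\theta/(|N|\nu_0)=\Omega(1/d)$ on the target support.

Next, for $y\ne0$ the vector $f(o_y)$ is supported on $\{0,y\}$, with $f_y(o_y)\ge1/2$. So every vector $\xi$ satisfies $\xi_y^2\le8(f(o_y)^\top\xi)^2+2\xi_0^2$. Also $f(o_0)=e_0$ and $\sum_{y\ne0}N(o_y)\le N(o_0)$. Consequently

$$\sum_yN(o_y)\xi_y^2\le8\sum_yN(o_y)(f(o_y)^\top\xi)^2 .$$

As $N(o_y)=\Omega(1/d)$, we get $\sigma_f=\Omega(1/d)$.

Two modifications bring us to the required $k$ and $\gamma$.

1. Add classes until there are $k$. Each new class is supported on its own new point and has target probability $1/(2k)$. Rescale the old target probabilities by a common factor, which is at least $1/2$.
2. Replace every input, with probability $1-p$, by a new point $\bot$ with $f(\bot)=\mathbf 1/k$.

The Bayes posterior is still common to all the problems. Now $\Gamma\succeq0.99pI=\gamma I$, $f^\top w=\Omega(1)$ on the target support, and $\sigma_f=\Omega(\gamma/k)$. The gap (9) is at least $c_2a/2$.

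**Step 6: The target data hide the bit.** Draw a Poisson$(2m)$ number of target points. Given the symbols, the counts at different inputs are independent, and only leaf counts depend on the symbols. The 16 counts at a leaf $v$ have a common mean $\lambda\le8pm/d$, except that the count at $s_v$ has mean $(1+a)\lambda$.

Let $\Pi_s$ be the law of the leaf counts below a node of level $\ell$ with symbol $s$. Let $\bar\Pi$ be the average of these laws over $\mathbb F_\ell$, and put $\varepsilon_\ell=\max_s\|\Pi_s-\bar\Pi\|_1$. The divergence $\mathrm{KL}(\mathrm{Poi}((1+a)\lambda)\,\|\,\mathrm{Poi}(\lambda))$ is at most $a^2\lambda$. By Pinsker's inequality,

$$\varepsilon_0\le2a\sqrt{2\lambda}\le2^{-15}.$$

At level $\ell+1$, the law for a given symbol is

$$\mathbb E_\rho\bigotimes_{j\in\mathbb F_\ell}\big(\bar\Pi+(\Pi_{s_j}-\bar\Pi)\big),$$

where $s_j$ is the symbol of child $j$. Expand the product. By (P1), terms with exactly one difference vanish. If $b_\ell\varepsilon_\ell\le1$, the law is therefore within

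$$(1+\varepsilon_\ell)^{b_\ell}-1-b_\ell\varepsilon_\ell\le(b_\ell\varepsilon_\ell)^2$$

of $\bar\Pi^{\otimes b_\ell}$, which does not depend on the symbol. Hence $\varepsilon_{\ell+1}\le2(b_\ell\varepsilon_\ell)^2$.

Put $\delta_\ell=32b_\ell^2\varepsilon_\ell$. Then $\delta_0\le1/4$, and inductively $\delta_{\ell+1}\le\delta_\ell^2$. So $\varepsilon_h\le4^{-2^h}\le d^{-2}$.

There are at most $d$ independent trees, so the two hypotheses give Poisson samples at total variation distance at most $1/d$. A Poisson sample has fewer than $m$ points with probability at most $2/m$. The two laws of $m$ target points are thus within $1/d+4/m\le1/10$.

**Step 7: The source data hide the bit.** By (3),

$$\sum_y\mathrm{TV}(P'_y,P_y)=\sum_x\nu_0(x)(1-r(x))_+ .$$

The point $o_0$ contributes $O(a)$. Elsewhere $N\ge N_0\ge A_0$, so $r\ge1/(1+u)$ and $(1-r)_+\le|u|$. By (10) and (11), the sum is $O(da)$.

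The $P_y$ do not depend on the symbols. After the two modifications, the law of $n$ labeled source pairs is therefore within

$$O(npda/k)=O\big(nd^{3/2}\sqrt\gamma/(k\sqrt m)\big)$$

of one fixed law. Choose

$$d=\Big\lfloor\min\Big\{k/100,\ c_3\big(k^2m/(\gamma n^2)\big)^{1/3}\Big\}\Big\rfloor,$$

with $c_3$ small enough that this distance is at most $1/10$.

The laws of all the data under $\mathsf H_0$ and $\mathsf H_1$ are then within $3/10$. Suppose an estimator had error below $c_2a/4$ with probability at least $3/4$ on every problem. Thresholding $\hat q_B$ would show that these laws are at distance at least $1/2$, a contradiction. Thus $R\ge c_2^2a^2/16=\Omega(d/(\gamma m))$.

If this $d$ is below the absolute constant required above, it suffices to prove $R=\Omega(1/(\gamma m))$. Take perfectly separated classes, erased with probability $1-p$, and

$$q=\mathbf 1/(2k)+(1/4\pm\epsilon)e_1+(1/4\mp\epsilon)e_2 .$$

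Both problems satisfy the stated assumptions and have the same source law. Their target samples have KL divergence $O(mp\epsilon^2)$. Taking $\epsilon$ to be a small multiple of $(pm)^{-1/2}$ completes the proof. ∎

### A.3 Proof of Proposition 1

We first bound the effect of deleting one point, and then use exchangeability.

**Step 1.** Draw $m+1$ target predictions. Let $\tilde q$ be MLLS on all of them, and let $\hat q^{(i)}$ be MLLS without $z_i$. Then $\theta=(m+1)\tilde q$ and $\theta'=m\hat q^{(i)}$ maximize $\sum_j\log z_j^\top\vartheta-\mathbf 1^\top\vartheta$ over $\vartheta\ge0$ for their respective samples.

Put $r_j=z_j^\top\theta'/z_j^\top\theta$. The two first-order conditions give $\sum_j(r_j-1)\le-1$ and $\sum_{j\ne i}(1/r_j-1)\le1$. Adding them,

$$\sum_{j\ne i}\frac{(1-r_j)^2}{r_j}\le1-r_i\le1 .$$

So every $r_j\le3$, and $v^{(i)}=(1-r_j)_j$ satisfies $0\le v^{(i)}_i\le1$ and $\|v^{(i)}\|^2\le4v^{(i)}_i$.

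All the $v^{(i)}$ lie in the subspace $\{(z_j^\top\xi/z_j^\top\theta)_j:\xi\in\mathbb R^k\}$. If $J$ is the orthogonal projection onto it, then $(v^{(i)}_i)^2\le J_{ii}\|v^{(i)}\|^2$. Therefore $\sum_iv^{(i)}_i\le4\operatorname{tr}J\le4k$.

**Step 2.** Let $\phi(s)=2s/(1+s)$ and $s_i=z_i^\top\tilde q/z_i^\top q$. By optimality, the average of $1/s_i$ is at most $1$. By Jensen's inequality, the average of $\phi(s_i)$ is then at least $1$. Also,

$$\phi\Big(\frac{z_i^\top\hat q^{(i)}}{z_i^\top q}\Big)\ge\phi\big((1-v_i^{(i)})s_i\big)\ge\phi(s_i)-2v^{(i)}_i .$$

Average over $i$ and take expectations. For MLLS $\hat q$ on $m$ points and an independent target prediction $z$,

$$\frac{8k}{m+1}\ge1-\mathbb E\,\phi\Big(\frac{z^\top\hat q}{z^\top q}\Big)=\frac12\,\mathbb E\int\frac{(z^\top\hat q-z^\top q)^2}{z^\top\hat q+z^\top q}\,d\nu\ge\frac\gamma4\,\mathbb E\|\hat q-q\|^2 .$$

The equality uses that $z^\top\hat q$ and $z^\top q$ both integrate to one. The last step uses that both are at most one. ∎

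## B Proofs from Section 5

### B.1 Proof of Theorem 2

We normalize the scores, bound their fluctuations, and then locate the maximizer near its linear approximation.

**Step 1: Normalization.** Put $M=m+n\le2m$ and $\bar q=(mq+(n/k)\mathbf 1)/M$. The pooled predictions $z_i$ are independent, and their average law is $(z^\top\bar q)\nu$. Write $\bar{\mathbb E}$ for expectation under this law.

The score $x=z/z^\top\bar q$ satisfies $\bar{\mathbb E}x=\mathbf 1$ and $\|x\|\le kM/n$. Let $H=\bar{\mathbb E}[xx^\top]\succeq\Gamma$. Since $\bar{\mathbb E}[\Gamma^{-1}zx^\top]=I$, the second moment matrix of $\Gamma^{-1}z-H^{-1}x$ is $\bar{\mathbb E}[\Gamma^{-1}zz^\top\Gamma^{-1}]-H^{-1}$. It is positive semidefinite, so

$$\operatorname{tr}H^{-1}\le\gamma^{-2}.\tag{12}$$

Put $y_i=(MH)^{-1/2}x_i$ and $\eta=k^2M/(\gamma n)^2\le2/C^2$. Using (12) and $(x^\top H^{-1}x)^2\le\|x\|^2\|H^{-1}x\|^2$,

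$$\sum_i\mathbb E[y_iy_i^\top]=I,\qquad\|y_i\|^2\le\eta,\qquad\sum_i\mathbb E\|y_i\|^4\le\eta .$$

Take $C\ge8$, so that $\|y_i\|\le1/4$.

**Step 2: Moments.** Define

$$\zeta_i=y_i-\mathbb Ey_i,\qquad\zeta=\sum_i\zeta_i,\qquad B_i=y_iy_i^\top-\mathbb E[y_iy_i^\top],\qquad B=\sum_iB_i,\qquad u_i=y_i^\top\zeta .$$

Then $\operatorname{Cov}\zeta\preceq I$, $\|\zeta_i\|\le1$, and $\mathbb E\|B\|_F^2=\sum_i\mathbb E\|B_i\|_F^2\le\eta$.

For a unit vector $v$, independence gives $\mathbb E(v^\top(\zeta-\zeta_i))^4\le4$. Since $y_i$ is independent of $\zeta-\zeta_i$,

$$\mathbb E\sum_iu_i^4\le8(4+1)\sum_i\mathbb E\|y_i\|^4\le40\eta .$$

Split $B\zeta$ into off-diagonal and diagonal terms. Independence and centering give

$$\mathbb E\Big\|\sum_{i\ne j}B_i\zeta_j\Big\|^2\le2\sum_{i\ne j}\mathbb E\|B_i\zeta_j\|^2\le2\eta .$$

The sum $\sum_iB_i\zeta_i$ has total variance at most $\eta$. Its mean in a unit direction $v$ is $\sum_i\mathbb E[(v^\top y_i)(y_i^\top\zeta_i)]$. By Cauchy–Schwarz, this is at most $(\sum_i\mathbb E(y_i^\top\zeta_i)^2)^{1/2}\le2\sqrt\eta$. Hence $\mathbb E\|B\zeta\|^2\le14\eta$.

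Finally, $\mathbb E\|(MH)^{-1/2}\zeta\|^2\le1/(\gamma^2M)$ by (12). Let $\epsilon=1/40$. For $C$ large enough, Markov's inequality shows that the following all hold with probability at least $3/4$:

$$\|B\|_F\le\tfrac12,\qquad\sum_iu_i^4\le\epsilon^2,\qquad\|B\zeta\|\le\epsilon,\qquad\|(MH)^{-1/2}\zeta\|\le\frac4{\gamma\sqrt M}.$$

**Step 3: The maximizer.** Work on this event. Maximize $\sum_i\log z_i^\top\theta-M\mathbf 1^\top\theta$ over all $\theta\in\mathbb R^k$ with every $z_i^\top\theta>0$. Substituting $\theta=\bar q+(MH)^{-1/2}\xi$, the objective becomes, up to a constant,

$$F(\xi)=\zeta^\top\xi-\sum_ig(y_i^\top\xi).$$

Its gradient at $\zeta$ is $-B\zeta+\sum_iy_iu_i^2/(1+u_i)$, which has norm at most $\epsilon+2\epsilon\sqrt{3/2}<1/10$.

On the unit ball around $\zeta$ we have $|y_i^\top\xi|\le\sqrt\epsilon+1/4<1/2$. There,

$$-\nabla^2F\succeq\tfrac49(I+B)\succeq\tfrac29I.$$

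So $F<F(\zeta)$ on the boundary of the ball. By concavity, $F$ has a unique global maximizer, and it lies inside the ball. The corresponding $\hat\theta$ satisfies

$$\|\hat\theta-\bar q\|\le\frac5{\gamma\sqrt M}<\frac n{kM}\le\min_y\bar q_y .$$

Thus $\hat\theta>0$. Optimizing over its scale gives $\mathbf 1^\top\hat\theta=1$, so $\hat\theta$ is MLLS on the pooled sample. Therefore

$$\|\hat q-q\|^2=\frac{M^2}{m^2}\|\hat\theta-\bar q\|^2\le\frac{25M}{\gamma^2m^2}\le\frac{50}{\gamma^2m}.\qquad∎$$
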